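# Global Gain Scheduling through Shocks for a Conservation Law Whose Recirculation Is Asymptotically Linear in the Flux

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gain-scheduled (GS) backstepping is known to stabilize a constant-speed transport PDE with nonlinear recirculation for states that are small in $H^1$. We let the speed depend on the state, so that shocks form, and obtain a global result. For $u_t=A(u)_x+\beta(x,u(0,t))u(0,t)$ we construct a GS boundary feedback under which the entropy solution from every bounded initial state decays in the sup norm at any prescribed exponential rate.

We assume that $\beta$ is bounded, that the speed $A'$ is bounded away from zero and has limits at $\pm\infty$, and that the slope of the recirculation with respect to the outlet flux converges at $+\infty$. In addition, either the speed tends to infinity at $+\infty$, or the speed is bounded and the limit slope is nondegenerate (analytic in $x$, for instance). No smallness or convexity is needed.

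The gain is scheduled on the amplitude and the growth rate of a reference profile. Only the linear backstepping kernel is used, and one DeepONet of fixed accuracy serves at all amplitudes. Restarting the schedule periodically gives input-to-state stability. The constants come from a compactness argument and are not explicit.

## I. Introduction

*a) Goals and results:* Lamarque, Bhan, Vazquez and Krstic [1] stabilize $u_t=u_x+\beta(x,u(0,t))u(0,t)$ by evaluating a linear backstepping kernel at the current outlet value, with a neural operator supplying the kernel. They seek a design for nonlinear PDEs that is nearly as simple as a linear one. Their guarantee is local in $H^1$, and they attribute this to the slow variation that gain scheduling requires.

We show that scheduled linear kernels can give global stability even when the state jumps. We replace $u_x$ by $A(u)_x$ and prove exponential decay of all bounded entropy solutions. The recirculation gain must be bounded but may be arbitrarily large. The speed must be positive, and the remaining restrictions (Assumptions 1 and 2) are convergence and nondegeneracy conditions at infinity.

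*b) Gain scheduling:* Classical gain scheduling [2], [3], brought to PDE backstepping in [4], freezes the plant at constant operating conditions. Slow motion along steady states can cover large distances [5], but the state must first be near a steady state. An unstable plant does not get there by itself.

We use the *growth rate* $\lambda$ of a reference as a second scheduling variable, next to its amplitude $\rho$. Relative to a reference that grows fast enough, the plant is damped, and every solution approaches the reference profile. On the compactified set $0\le\rho\le\infty$, the motion $\dot\rho=\lambda\rho$ is slow near $\lambda=0$, but also near $\rho=0$ and $\rho=\infty$. These three segments form a connected set, so a slow schedule can lead from fast growth to fast decay.

Leaving the equilibrium in order to return to it is the idea of Coron's return method [6], applied to shocks in [7]. Homogeneous approximation at both zero and infinity is used for ODEs in [8].

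*c) Stabilization of nonlinear hyperbolic PDEs:* The linear design is from [9]. Backstepping stabilizes quasilinear $2\times2$ systems locally in $H^2$ [10], and constant-speed transport with Volterra nonlinearities locally in $L^2$ [11]. When the speeds do not depend on the state, prediction along characteristics gives global results for Lipschitz nonlinearities [12], so our interest is in nonlinear $A$. The quasilinear predictor [13] allows large amplitudes but needs Lipschitz data with small time derivatives.

For entropy solutions, feedback results include convex scalar laws with an additional distributed control [14] and small-BV solutions of $2\times2$ conservation laws [15]. The closest global result is by Bastin, Coron and Hayat [16]. It covers diagonal systems with no source and a dissipative boundary map. Our plant is scalar, but it has a destabilizing nonlocal source.

*d) Learned gains:* Neural approximation of the kernel was introduced in [17] and scheduled in [1]. A learned nonlinear feedback with a local guarantee is given in [18]. We use the same approximation theorem [19], [20].

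*e) Paper outline:* Section II introduces the plant and the gains. Sections III and IV prove that the gains are continuous and can be learned. Section V states the main result, which is proved in Sections VI and VII. Section VIII gives examples and obstructions.

*f) Contributions:* To our knowledge, Theorem 2 is the first global boundary stabilization result for entropy solutions with a destabilizing nonlocal source of arbitrary size. Besides the scheduling of the growth rate, its proof needs a way to use backstepping without differentiating the solution. We apply the linear design only to weak limits of the tracking error. We then recover uniform convergence with barriers that carry a corrector, in the spirit of the perturbed test functions of [21]. No derivative of the kernel has to be approximated.

*g) Notation:* $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are norms on $(0,1)$. We write $(a)_+=\max\{a,0\}$, $(a*b)(x)=\int_0^xa(x-y)b(y)\,dy$, and $\operatorname{sat}$ for the projection onto $[-1,1]$.

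## II. Gain-Scheduled Backstepping for a Conservation Law with Nonlinear Recirculation

### A. The plant

With $f(x,\nu)=\beta(x,\nu)\nu$ and a bounded measurable disturbance $d$, consider

$$u_t=A(u)_x+f(x,u(0,t))+d(x,t),\qquad 0<x<1,\tag{1}$$

$$u(1,t)=U(t),\qquad u(\cdot,0)=u_0\in L^\infty(0,1).\tag{2}$$

**Assumption 1.**

(i) $A\in C^2(\mathbb R)$, $A(0)=0$, $A'>0$, and the limits $\theta_\pm=\lim_{u\to\pm\infty}1/A'(u)$ exist in $[0,\infty)$.

(ii) $\beta$ and $\beta_\nu$ are continuous on $[0,1]\times\mathbb R$, and $|\beta|\le B$.

(iii) $f_\nu(x,\nu)/A'(\nu)$ converges uniformly to a function $b_\infty(x)$ as $\nu\to+\infty$.

**Assumption 2.** One of the following holds.

(S) $\theta_+=0$.

(L) $\theta_+>0$ and $\theta_->0$. Moreover $b_\infty\ne0$ a.e., or $b_\infty\equiv0$, or $A$ is linear.

Let $\Theta=A^{-1}$, so that $0<\Theta'\le\bar\theta:=\sup\Theta'<\infty$. In the flux variable $q=A(u)$ the plant is

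$$\Theta(q)_t=q_x+g(x,q(0,t))+d,\qquad g(x,z):=f(x,\Theta(z)).\tag{3}$$

We measure the state by $\Omega(u)=\|A(u)\|_\infty$. Always $\|u\|_\infty\le\bar\theta\,\Omega(u)$, and in case (L) the two quantities are equivalent.

Both $g_z$ and $g/z$ tend to $b_\infty$ as $z\to+\infty$. Since $|g|\le B|\Theta(z)|$, case (S) forces $b_\infty\equiv0$. With $L=\max\{B\bar\theta,\sup_{x,\,z\ge0}|g_z|\}$,

$$|g(x,z)-g(x,\rho)|\le L|z-\rho|\qquad(z\in\mathbb R,\ \rho\ge0).\tag{4}$$

Put $\underline\theta=\inf\Theta'$ in case (L) and $\underline\theta=\min_{[-1,1]}\Theta'$ in case (S), and define

$$\Lambda=(L+2)/\underline\theta\ \ge\ B+2/\bar\theta.\tag{5}$$

### B. Entropy solutions

We use the following classical facts [22]–[25]. For bounded measurable $s$, $u_0$ and $U$, the equation $u_t=A(u)_x+s(x,t)$ with data (2) has a unique bounded entropy solution $u\in C([0,T];L^1)$. It has strong traces at both ends. Since $A'>0$, the trace at $x=1$ equals $U$. Lipschitz solutions are entropy solutions. Any two entropy solutions satisfy, in distributions,

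$$\partial_t(u-\tilde u)_+-\partial_x(q-\tilde q)_+\le(s-\tilde s)_+.\tag{6}$$

Testing with $e^{-\kappa x}$, $\kappa\ge0$, gives

$$\begin{aligned}\frac{d}{dt}\int_0^1e^{-\kappa x}(u-\tilde u)_+dx+(q-\tilde q)_+\big|_{x=0}&\le e^{-\kappa}(q-\tilde q)_+\big|_{x=1}\\&\quad+\int_0^1e^{-\kappa x}\big[\kappa(q-\tilde q)_++(s-\tilde s)_+\big]dx.\end{aligned}\tag{7}$$

For $\kappa=0$ this is the comparison principle. An entropy solution of (1) is one whose source is $s=f(x,u(0,t))+d$.

**Lemma 1.** *[Closed-loop well-posedness.]* Let $A(U(t))=\Phi(t,q(\cdot,t))$ on $[0,T]$, where $\Phi$ is measurable in $t$, uniformly Lipschitz on $L^1$, and satisfies $|\Theta(\Phi)|\le\bar U$. Then (1), (2) has a unique bounded entropy solution, and

$$\|u(t)\|_\infty\le\bar u(t):=e^{Bt}\big(\max\{\|u_0\|_\infty,\bar U\}+t\sup|d|\big).\tag{8}$$

*Proof.* Take measurable $z_0(t),z_1(t)$ with $|\Theta(z_0)|\le\bar u$ and $|\Theta(z_1)|\le\bar U$. Solve the equation with source $g(x,z_0)+d$ and inlet flux $z_1$. Comparison with $\pm\bar u(t)$ gives (8). Hence the map $(z_0,z_1)\mapsto(q(0,\cdot),\Phi(\cdot,q))$ preserves this set of pairs.

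Let $\ell$ be a Lipschitz constant of $A$, $g$ and $\Phi$ on the relevant range. Denote differences of two solutions by $\Delta$, and put $N=\int_0^1e^{-\kappa x}|\Delta u|\,dx$ with $\kappa=1+2\ell$. By (7),

$$\dot N+|\Delta q(0,t)|\le\tfrac12(|\Delta z_0|+|\Delta z_1|)+\kappa\ell N,\qquad|\Delta\Phi|\le\ell^2e^\kappa N.$$

Multiply by $e^{-\alpha t}$, where $\alpha=\kappa\ell+\ell^2e^\kappa$, and integrate. The map contracts by the factor $1/2$ in $L^1(e^{-\alpha t}dt)^2$, so it has a fixed point. The same estimate applies to any two bounded solutions and gives uniqueness. ∎

**Lemma 2.** *[Barriers.]* Let $u$ be an entropy solution with source $s$ on $[t_1,t_2]$. Let $q^-\le q^+$ be Lipschitz, and put $s^\pm=\Theta(q^\pm)_t-q^\pm_x$ and $X=\operatorname{dist}(q,[q^-,q^+])$. Suppose that $X(\cdot,t_1)=0$ and that, for some constant $\ell>0$,

$$X(1,t)\le\ell\|X(t)\|_1,\qquad s^--\ell X(0,t)\le s\le s^++\ell X(0,t).\tag{9}$$

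Then $q^-\le q\le q^+$ on $[t_1,t_2]$, traces included. For the plant (3), the second condition in (9) holds if $s^-\le g(x,z)+d\le s^+$ for all $z\in[q^-(0,t),q^+(0,t)]$.

*Proof.* Add (7) for the pairs $(u,\Theta(q^+))$ and $(\Theta(q^-),u)$, with $\kappa=2\ell$. The source terms total at most $X(0,t)$ and are absorbed on the left. The other terms are bounded by a multiple of $\int_0^1e^{-\kappa x}\operatorname{dist}(u,[\Theta(q^-),\Theta(q^+)])\,dx$. This integral vanishes by Gronwall's inequality. The last statement follows because $g$ is locally Lipschitz in $z$. ∎

### C. Operating points and their gains

Let $\rho(t)>0$ satisfy $\dot\rho=\lambda\rho$. Put $\Theta_\rho(v)=\Theta(\rho v)/\rho$ and $g_\rho(x,v)=g(x,\rho v)/\rho$. Then $v=q/\rho$ satisfies

$$\partial_t[\Theta_\rho(v)]+\lambda\Theta_\rho(v)=v_x+g_\rho(x,v(0,t))+d/\rho,\tag{10}$$

in which $\lambda$ acts as a damping coefficient. We extend the coefficients to $\rho\in\{0,\infty\}$ by

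$$\Theta_0(v)=\Theta'(0)v,\qquad\Theta_\infty(v)=\theta_\pm v\ \ (\pm v\ge0),\qquad g_0=g_z(x,0)v,\qquad g_\infty=b_\infty(x)v,$$

with the convention $\Theta_\infty'(0)=\theta_+$. We metrize $[0,\infty]$ by the coordinate $\rho/(1+\rho)$. Assumption 1 gives the following.

- $\Theta_\rho(v)$ is continuous on $[0,\infty]\times\mathbb R$ and $\bar\theta$-Lipschitz in $v$.
- $\Theta'_\rho(v)$ is continuous except possibly at $(\rho,v)=(\infty,0)$.
- $g_\rho$ and $\partial_vg_\rho$ are continuous in $(\rho,x,v)$ for $v>0$.

Fix the desired decay rate $c>0$. An *operating point* is an element $\sigma=(\rho,\lambda)$ of the compact set $\Sigma=[0,\infty]\times[-c,\Lambda]$. Its *profile* $p_\sigma$ is the equilibrium of (10), with $\sigma$ frozen, given by

$$p_\sigma'=\lambda\Theta_\rho(p_\sigma)-g_\rho(x,1),\qquad p_\sigma(0)=1.\tag{11}$$

The linearization at this profile is

$$\theta_\sigma(x)(w_t+\lambda w)=w_x+b_\sigma(x)w(0,t),\qquad\theta_\sigma=\Theta'_\rho(p_\sigma),\quad b_\sigma=\partial_vg_\rho(\cdot,1).\tag{12}$$

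Call $\sigma$ *degenerate* if (S) holds and $\rho=\infty$. Then $p_\sigma\equiv1$ and $\theta_\sigma=b_\sigma=0$, and we set $K_\sigma=0$.

Near any other operating point, $\theta_\sigma$ has a uniform positive lower bound. There we define a bi-Lipschitz coordinate $\xi_\sigma$ and a bounded coefficient $\gamma_\sigma$ by

$$D_\sigma=\int_0^1\theta_\sigma,\qquad\xi_\sigma(x)=\frac1{D_\sigma}\int_0^x\theta_\sigma,\qquad\gamma_\sigma(\xi_\sigma(x))\,\xi'_\sigma(x)=b_\sigma(x).\tag{13}$$

Let $\mathcal K:\gamma\mapsto k$ be the kernel operator of [1], [17], defined by

$$k=-\gamma+\gamma*k.\tag{14}$$

The scheduled gain is

$$K_\sigma(x)=\xi'_\sigma(x)\,\mathcal K(\gamma_\sigma)\big(1-\xi_\sigma(x)\big).\tag{15}$$

## III. Regularity of the Scheduled Gain up to Infinite Amplitude

The solution of (14) is $k=-\sum_{j\ge1}\gamma^{*j}$. Hence $\|k\|_\infty\le\|\gamma\|_\infty e^{\|\gamma\|_\infty}$, and $\|k\|_1\le\|\gamma\|_1/(1-\|\gamma\|_1)$ when $\|\gamma\|_1<1$. The operators $I-k*$ and $I-\gamma*$ are inverse to each other. The resolvent identity therefore gives

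$$\|k_1-k_2\|_j\le(1+\|k_1\|_1)(1+\|k_2\|_1)\|\gamma_1-\gamma_2\|_j,\qquad j\in\{1,\infty\}.\tag{16}$$

**Lemma 3.** *[Continuity on $\Sigma$.]*

(a) The map $\sigma\mapsto(p_\sigma,b_\sigma)$ is continuous into $C^1[0,1]\times C[0,1]$. In particular $P:=\max_\Sigma\|p_\sigma\|_\infty$ is finite.

(b) For each $\sigma=(\rho,\lambda)$ and a.e. $x$, the function $(\tilde\rho,v)\mapsto\Theta'_{\tilde\rho}(v)$ is continuous at $(\rho,p_\sigma(x))$.

(c) The map $\sigma\mapsto K_\sigma$ is continuous into $L^1(0,1)$.

*Proof.* (a) The right side of (11) is jointly continuous and uniformly Lipschitz in $p_\sigma$, and $\partial_vg_\rho$ is continuous.

(b) There is nothing to prove if $\rho<\infty$ or if $A$ is linear. Otherwise it suffices to show that $p_\sigma\ne0$ a.e. If $b_\infty\equiv0$, then $p_\sigma=e^{\lambda\theta_+x}$. If $b_\infty\ne0$ a.e., note that $p_\sigma'=0$ a.e. on the set $\{p_\sigma=0\}$, whereas (11) gives $p_\sigma'=-b_\infty$ there. So this set is null.

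(c) Let $\sigma_n\to\sigma$, and index the associated objects by $n$. If $\sigma$ is degenerate, then $\|b_n\|_1\to0$. Either $K_n=0$, or $\|\gamma_n\|_1=\|b_n\|_1$ and $\|K_n\|_1=\|k_n\|_1$. Hence $\|K_n\|_1\to0$.

Otherwise (a) and (b) give $\theta_n\to\theta_\sigma$ a.e. So the $\xi_n$ are uniformly bi-Lipschitz and $\xi_n'\to\xi_\sigma'$ in $L^1$. Convergence in $L^1$ is preserved under composition with uniformly convergent, uniformly bi-Lipschitz changes of variable, as one sees by approximating the limit by a continuous function. Thus $\gamma_n\to\gamma_\sigma$ boundedly and in $L^1$. By (16) the same holds for $k_n$, and by (15) for $K_n$. ∎

The next lemma extends the finite-time property of [9] to weak solutions with measurable coefficients. We omit the index $\sigma$.

**Lemma 4.** *[The frozen closed loops are deadbeat.]* Let $w(x,t)$ and $\zeta(t)$ be bounded on $0<t<T$. Suppose that, for every $\varphi\in C^1[0,1]$ and in distributions in $t$,

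$$\Big(\frac d{dt}+\lambda\Big)\int_0^1\varphi\theta w=\varphi(1)\int_0^1Kw-\varphi(0)\zeta-\int_0^1\varphi'w+\zeta\int_0^1\varphi b.\tag{17}$$

Then $w=0$ and $\zeta=0$ for a.e. $t>\bar\theta$.

*Proof.* At a degenerate point, (17) reads $\varphi(0)\zeta+\int\varphi'w=0$ for all $\varphi$, which gives the claim.

Otherwise, multiply $(w,\zeta)$ by $e^{\lambda t}$ and mollify in time. By (17) the result is Lipschitz. In the coordinate $\xi$ it satisfies

$$Dw_t=w_\xi+\gamma\,w(0,t),\qquad w(0,t)=\zeta,\qquad w(1,t)=(k*w)(1,t).$$

Put $W=w-k*w$. Since $(k*w)_\xi=k\,w(0,t)+k*w_\xi$, equation (14) gives $DW_t=W_\xi$, with $W(1,t)=0$. So $W$, and with it $w=W-\gamma*W$, vanishes after a time $D\le\bar\theta$. Finally, let the mollification radius tend to zero. ∎

## IV. One Neural Operator Approximates the Gain at All Amplitudes

**Definition 1.** An *$\epsilon$-gain* is a function $\hat K_\sigma(x)$, defined and continuous in $(\sigma,x)$ for $0<\rho<\infty$, such that $\|\hat K_\sigma-K_\sigma\|_1\le\epsilon$ for all these $\sigma$.

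The exact gain is an $\epsilon$-gain for every $\epsilon$. To obtain a learned one we use the universal approximation theorem [19], [20]: a continuous operator from a compact subset of $C[0,1]$ into $C[0,1]$ can be approximated uniformly, to any accuracy, by a DeepONet with continuous activations.

**Theorem 1.** *[A single DeepONet suffices.]* Under Assumptions 1 and 2, for every $\epsilon>0$ there are $\bar\rho<\infty$ and a DeepONet $\hat{\mathcal K}$ such that

$$\hat K_\sigma(x)=\xi'_{\bar\sigma}(x)\,\hat{\mathcal K}(\gamma_{\bar\sigma})\big(1-\xi_{\bar\sigma}(x)\big),\qquad\bar\sigma=(\min\{\rho,\bar\rho\},\lambda),\tag{18}$$

is an $\epsilon$-gain.

*Proof.* By Lemma 3(c) and the compactness of $\Sigma$, there is $\bar\rho$ such that $\|K_\sigma-K_{\bar\sigma}\|_1\le\epsilon/2$ for all $\sigma$. For $\rho\le\bar\rho$, the function $\theta_\sigma(x)$ is jointly continuous and positive. Hence $\{\gamma_\sigma:\rho\le\bar\rho\}$ is compact in $C[0,1]$. By (16), $\mathcal K$ is continuous on this set. Choose $\hat{\mathcal K}$ within $\epsilon/2$ of it. The substitution $\xi=\xi_{\bar\sigma}(x)$ gives $\|\hat K_\sigma-K_{\bar\sigma}\|_1\le\epsilon/2$. ∎

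## V. Main Result: Globally Stabilizing Gain-Scheduled Feedback

The controller is initialized with a number $R>0$ such that $R\ge\Omega(u_0)$. With $\sigma=(\rho(t),\lambda(t))$, it is

$$A(U(t))=\rho\left[p_\sigma(1)+\mathbf 1_{\{t\ge T_0\}}\operatorname{sat}\int_0^1\hat K_\sigma(x)\Big(\frac{A(u(x,t))}{\rho}-p_\sigma(x)\Big)dx\right],\tag{19}$$

$$\dot\rho=\lambda\rho,\qquad\lambda=\max\big\{\Lambda-\mu(t-T_0)_+,\ -c,\ -\mu(1+|\ln\rho|)\big\},\tag{20}$$

$$\rho(0)=R\ \text{ if }R\le\rho_{\rm lo},\qquad\rho(0)=\max\{R,\rho_{\rm hi}\}\ \text{ otherwise}.\tag{21}$$

Equation (20) is a globally Lipschitz ODE for $\ln\rho$, and $\lambda$ stays in $[-c,\Lambda]$. By Lemma 1, the closed loop has a unique entropy solution for all $t\ge0$.

**Theorem 2.** *[Global stabilization by gain scheduling.]* Let Assumptions 1 and 2 hold and let $c>0$. There are positive constants $\epsilon^*,T_0,\mu,\rho_{\rm lo},\rho_{\rm hi},\delta^*$ and $M>1$, depending only on $A$, $\beta$ and $c$, with the following property. For every $\epsilon^*$-gain, every $u_0\in L^\infty(0,1)$, every positive $R\ge\Omega(u_0)$, and every $d$ with $|d(x,t)|\le\delta^*Re^{-ct}$, the entropy solution of (1), (2), (19)–(21) satisfies

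$$\Omega(u(t))\le MRe^{-ct},\qquad|A(U(t))|\le MRe^{-ct},\qquad t\ge0.\tag{22}$$

The bound on the input holds for every bounded $d$.

With $d=0$ and $R=\Omega(u_0)$, this gives $\Omega(u(t))\le Me^{-ct}\Omega(u_0)$. In case (L) it is global exponential stability in $L^\infty$.

The schedule uses the size of the state only once. Measuring it periodically gives a time-periodic feedback that tolerates disturbances of any size.

**Theorem 3.** *[Input-to-state stability.]* Let Assumptions 1 and 2 hold and let $c>0$. Take the controller and the constants of Theorem 2 for the rate $c+1$, and put $T=\ln M$. Restart the controller at each time $jT$ with $R=\Omega(u(jT))$, using $U=0$ during that period if $R=0$. Then there is a constant $C_1$ such that, for all $u_0\in L^\infty$ and all bounded $d$,

$$\Omega(u(t))\le M\max\big\{e^{-ct}\Omega(u_0),\ \Gamma(\sup|d|)\big\},\qquad\Gamma(r)=\max_\pm|A(\pm C_1r)|.\tag{23}$$

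Section VI shows that the state approaches the reference $\rho p_\sigma$ and then follows it. Section VII deduces both theorems.

## VI. Sup-Norm Analysis of the Tracking Error

The relative tracking error is

$$\mathcal E(t)=\|q(\cdot,t)/\rho(t)-p_{\sigma(t)}\|_\infty.$$

The barriers that bound it have the form $\bar q=\rho(t)\,(p(x)+\psi(x,t))$, with $p\in C^1$ and $\psi$ Lipschitz. Define

$$h(\rho,v)=v\Theta'_\rho(v)-\Theta_\rho(v),\qquad r_\sigma[p]=\lambda\Theta_\rho(p)-g_\rho(x,1)-p'.$$

Since $\bar q_t=\rho\,(\lambda(p+\psi)+\psi_t)$, the chain rule gives

$$\frac{\Theta(\bar q)_t-\bar q_x-g(x,\rho)}{\rho}=\mathcal L\psi+\lambda h(\rho,p+\psi)+r_\sigma[p],\qquad\mathcal L\psi:=a\psi_t+\lambda\tilde a\psi-\psi_x.\tag{24}$$

Here $a=\Theta'_\rho(p+\psi)$ and $\tilde a=\int_0^1\Theta'_\rho(p+\tau\psi)\,d\tau$ lie in $(0,\bar\theta]$. They depend on the barrier, but the bounds on them that we use hold for upper and lower barriers alike.

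The function $h$ is continuous on $[0,\infty]\times\mathbb R$, including at $(\infty,0)$ because $|h|\le2\bar\theta|v|$. It vanishes for $\rho=0$ and for $\rho=\infty$. The residual $r_\sigma[p_{\sigma'}]\in C[0,1]$ is continuous in $(\sigma,\sigma')$ and vanishes for $\sigma=\sigma'$.

### A. Following a slow schedule

A Lipschitz curve $\sigma(t)\in(0,\infty)\times[-c,\Lambda]$ is a *$\delta$-slow schedule* if

$$\dot\rho=\lambda\rho,\qquad|\dot\lambda|\le\delta,\qquad|\lambda|\min\{\rho,1/\rho\}\le\delta.\tag{25}$$

Along such a curve, $\rho/(1+\rho)$ also changes at a rate of at most $\delta$.

**Lemma 5.** *[Tracking through shocks.]* Let $T_1=2\bar\theta+1$. There are $\eta\in(0,1]$ and $\epsilon^*,\delta>0$ with the following property. On $[t_0,t_0+T_1]$, apply (19) with the feedback term switched on, with any $\epsilon^*$-gain and any $\delta$-slow schedule, and let $|d|\le\delta\rho$. If $\mathcal E(t_0)\le\eta$, then $\mathcal E\le1$ on this interval and $\mathcal E(t_0+T_1)\le\eta$.

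*Proof.* Take $t_0=0$ and put $\eta_n=1/n$. By compactness there is $\delta_n\in(0,\eta_n^2]$ such that, along every $\delta_n$-slow schedule, the four quantities

$$p_{\sigma(t)}-p_{\sigma(0)},\qquad r_{\sigma(t)}[p_{\sigma(0)}],\qquad\Theta_{\rho(t)}(v)-\Theta_{\rho(0)}(v),\qquad\lambda(t)h(\rho(t),v)\tag{26}$$

are bounded by $\eta_n^2$ for $t\le T_1$ and $|v|\le P+1$. For the last one, note that $\lambda h$ is continuous and vanishes wherever $|\lambda|\min\{\rho,1/\rho\}=0$.

Suppose that the lemma is false. Then for each $n$ there is a counterexample $(q_n,\sigma_n,\hat K^n,d_n)$ to the choice $(\eta,\epsilon^*,\delta)=(\eta_n,\eta_n,\delta_n)$. Along a subsequence, $\sigma_n(t)$ converges uniformly on $[0,T_1]$ to a constant $\sigma_*=(\rho_*,\lambda_*)\in\Sigma$. Write $\theta,b,K$ for the coefficients at $\sigma_*$, and put

$$p_n=p_{\sigma_n(0)},\qquad w_n=\frac{q_n/\rho_n(t)-p_n}{\eta_n}.$$

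Then $\|w_n(0)\|_\infty\le1$ and $\mathcal E_n(t)\le\eta_n\|w_n(t)\|_\infty+\eta_n^2$. We obtain a contradiction by showing that $w_n$ is uniformly bounded and that $\|w_n(T_1)\|_\infty\to0$. Below, $o(1)$ is uniform in $(x,t)$.

*Expansions.* Let

$$\omega_n(x)=\sup\big\{|\Theta'_{\rho_n(t)}(v)-\theta(x)|:\ t\le T_1,\ |v-p_n(x)|\le\sqrt{\eta_n}\big\}.$$

Then $\omega_n\le\bar\theta$, and $\|\omega_n\|_1\to0$ by Lemma 3(a), (b).

For $\zeta$ in a bounded set, the continuity of $\partial_vg_\rho$ gives

$$\frac{g(x,\rho_n(1+\eta_n\zeta))+d_n-g(x,\rho_n)}{\rho_n\eta_n}=b(x)\zeta+o(1).\tag{27}$$

For $\bar q=\rho_n(p_n+\eta_n\psi)$, with $\psi$ bounded uniformly in $n$, (24) and (26) give

$$\frac{\Theta(\bar q)_t-\bar q_x-g(x,\rho_n)}{\rho_n\eta_n}=\mathcal L\psi+o(1).\tag{28}$$

For large $n$, the coefficient $a$ of $\mathcal L$ satisfies $|a-\theta|\le\omega_n$.

Finally, $\sup_t\|\hat K^n_{\sigma_n(t)}-K\|_1\to0$ by Lemma 3(c). From (19) and (26),

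$$|w_n(1,t)|\le\int_0^1|\hat K^n_{\sigma_n(t)}|\,|w_n|\,dx+o(1).\tag{29}$$

*Step 1: a uniform bound.* We use the barriers $\rho_n(p_n\pm\eta_n\psi)$ with $\psi\ge1$.

Suppose first that $\sigma_*$ is not degenerate. Then, for large $n$, $\Theta'_{\rho_n(t)}(v)\ge a_0>0$ whenever $|v|\le P+1$. Take $\psi=e^{\kappa_1x+\kappa_2t}$, where $\kappa_1,\kappa_2>0$ satisfy

$$\int_0^1|K|e^{\kappa_1(x-1)}dx\le\tfrac12,\qquad a_0\kappa_2\ge\kappa_1+c\bar\theta+\|b\|_\infty+1.$$

Then $\mathcal L\psi\ge\|b\|_\infty\psi(0,t)+1$.

If $\sigma_*$ is degenerate, then $b=K=0$ and $\tilde a\to0$ uniformly. Take $\psi=2-x$, for which $\mathcal L\psi=1+o(1)$.

In both cases, (27) and (28) give the source condition of Lemma 2 for large $n$. Also, (29) gives

$$|w_n(1,t)|\le\psi(1,t)+\|\hat K^n_{\sigma_n(t)}\|_\infty\,\big\|(|w_n|-\psi)_+\big\|_1,$$

which is the inlet condition in (9). The constant $\ell$ there may depend on $n$. Hence $|w_n|\le\psi\le C$, traces included, with $C$ independent of $n$. In particular the saturation is inactive for large $n$, and

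$$w_n(1,t)=\int_0^1Kw_n\,dx+o(1).\tag{30}$$

*Step 2: weak convergence to zero.* Along a subsequence, $w_n\rightharpoonup w$ and $w_n(0,\cdot)\rightharpoonup\zeta$ weak-$*$ in $L^\infty$. Put

$$m_n=\frac{\Theta_{\rho_n(t)}(p_n+\eta_nw_n)-\Theta_{\rho_n(0)}(p_n)}{\eta_n},\qquad\text{so that}\qquad|m_n-\theta w_n|\le C\omega_n+\eta_n.\tag{31}$$

By (10), (26) and (27),

$$\partial_tm_n+\lambda_*m_n=\partial_xw_n+b\,w_n(0,t)+o(1).\tag{32}$$

Test (32) with $\varphi\in C^1[0,1]$ and pass to the limit, using (30) and (31). The pair $(w,\zeta)$ satisfies (17). By Lemma 4, it vanishes on $I=[\bar\theta,T_1]$.

By (32), the functions $t\mapsto\int\varphi m_n$ are equi-Lipschitz. They tend weakly to zero on $I$, hence uniformly. Since $m_n$ is uniformly bounded, this extends by density to every $\varphi\in L^1$. Take $\varphi=K/\theta$, or $\varphi=0$ in the degenerate case. With (30) and (31) we get the first of the two limits

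$$w_n(1,t)\to0,\qquad Y_n(t):=\int_{\bar\theta}^tw_n(0,\tau)\,d\tau\to0,\qquad\text{uniformly on }I.\tag{33}$$

The second holds because the $Y_n$ are equi-Lipschitz and $\zeta=0$ on $I$.

*Step 3: uniform convergence to zero.* The source $b\,w_n(0,t)$ is so far only weakly small. We absorb it in a corrector built from $Y_n$.

Fix $\alpha>0$ and choose $\chi\in C^1[0,1]$ with $\|\theta\chi-b\|_1\le\alpha$. This is possible because $b/\theta$ is bounded, or $b=0$ in the degenerate case. Define

$$J_n=C|\theta\chi-b|+C\|\chi\|_\infty\omega_n+\alpha,\qquad F(x,t)=\big(1+\bar\theta(2-x)-t\big)_+,$$

$$\Psi_n(x,t)=e^{c\bar\theta(1-x)}\Big[CF(x,t)+\alpha+\int_x^1J_n\Big].$$

On $I$ we use the barriers $\rho_n(p_n+\eta_n\psi^\pm)$ with $\psi^\pm=\chi Y_n\pm\Psi_n$.

We have $aF_t-F_x\ge0$ because $a\le\bar\theta$, and $\lambda\tilde a\ge-c\bar\theta$. Hence $\mathcal L\Psi_n\ge J_n$. Moreover,

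$$\mathcal L(\chi Y_n)=a\chi\,w_n(0,t)+(\lambda\tilde a\chi-\chi')Y_n,$$

so (33) gives $|\mathcal L(\chi Y_n)-b\,w_n(0,t)|\le J_n-\alpha+o(1)$. Therefore

$$\pm\big(\mathcal L\psi^\pm-b\,w_n(0,t)\big)\ge\alpha-o(1).$$

By (27) and (28), the actual source lies between $s^-$ and $s^+$ for large $n$.

At $t=\bar\theta$ we have $Y_n=0$ and $\Psi_n\ge C\ge|w_n|$. At $x=1$, (33) gives $|w_n-\chi Y_n|\le\alpha\le\Psi_n$ for large $n$. Lemma 2 now yields $|w_n-\chi Y_n|\le\Psi_n$ on $I$. Since $F(\cdot,T_1)=0$,

$$\limsup_{n\to\infty}\|w_n(T_1)\|_\infty\le e^{c\bar\theta}(C+2)\alpha.$$

As $\alpha$ is arbitrary, this is the required contradiction. ∎

### B. Reaching the reference

**Lemma 6.** *[Capture by fast growth.]* Let $\eta\in(0,1]$, and put

$$C_0=P+1+e^2(B\bar\theta+2),\qquad T_0=\bar\theta\ln\frac{2C_0}{\eta},\qquad\delta_0=\frac{\eta}{16(B\bar\theta+1)}.$$

The following holds for all sufficiently large $\rho_{\rm hi}$. On $[0,T_0]$ let $\lambda=\Lambda$, $A(U)=\rho\,p_\sigma(1)$ and $|d|\le\delta_0\rho$. Suppose that $\Omega(u_0)\le\rho(0)$, and that either $\rho\le1/\rho_{\rm hi}$ throughout or $\rho\ge\rho_{\rm hi}$ throughout. Then $\mathcal E\le C_0+1$ on $[0,T_0]$ and $\mathcal E(T_0)\le\eta$.

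*Proof.* Let $p_*=p_{(0,\Lambda)}$ for small $\rho$ and $p_*=p_{(\infty,\Lambda)}$ for large $\rho$. Here $o(1)$ refers to $\rho_{\rm hi}\to\infty$. We have $p_{\sigma(t)}=p_*+o(1)$. For the barriers $q^\pm=\rho(p_*\pm\psi)$ with a fixed $\psi$, (24) gives

$$\pm\big(s^\pm-g(x,\rho)\big)/\rho=\mathcal L\psi+o(1).\tag{34}$$

*Small $\rho$, or large $\rho$ in case (L).* Take $\psi=(P+1)e^{-t/\bar\theta}+\eta/4$. Then $\tilde a\ge\underline\theta$. In case (S) this holds because $|q^\pm|\le1$ once $\rho_{\rm hi}$ is large. By (5),

$$\mathcal L\psi\ge-\psi+(L+2)\psi\ge L\psi+\eta/4.$$

Together with (4) and (34), this gives the source condition of Lemma 2.

*Large $\rho$ in case (S).* Now $p_*\equiv1$, $U=o(\rho)$ and $g(x,\rho)=o(\rho)$. By (5), the function $\bar u=\bar\theta\rho\,(e^{-t/\bar\theta}+\delta_0)$ satisfies $\dot{\bar u}\ge B\bar u+\delta_0\rho$. It dominates $|u_0|$ and $|U|$. Lemma 2 with the barriers $A(\pm\bar u)$ gives $|u|\le\bar u$, so the source obeys

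$$|s|\le\rho\,\big(B\bar\theta e^{-t/\bar\theta}+\eta/16\big).$$

Take $\psi=(B\bar\theta+2)e^{2(1-x)-t/\bar\theta}+\eta(2-x)/8$. Then

$$\mathcal L\psi\ge\bar\theta\psi_t-\psi_x\ge B\bar\theta e^{-t/\bar\theta}+\eta/8,$$

and (34) gives $s^-\le s\le s^+$.

*Conclusion.* In both cases, $|q/\rho-p_*|\le1+\|p_*\|_\infty\le\psi$ at $t=0$, and $|q/\rho-p_*|=o(1)\le\psi$ at $x=1$. Lemma 2 gives $|q/\rho-p_*|\le\psi$. Hence $\mathcal E(t)\le C_0e^{-t/\bar\theta}+\eta/2$. ∎

## VII. Global Stability in the Original Plant Variable

We choose the constants in the following order.

1. Take $\eta,\epsilon^*,\delta$ from Lemma 5.
2. For this $\eta$, take $T_0,\delta_0$ and $\rho_{\rm hi}\ge\max\{1,\Lambda/\delta\}$ from Lemma 6.
3. Put $\mu=\min\{c,\delta/(1+c)\}$, $T_2=T_0+\Lambda/\mu$, $\rho_{\rm lo}=e^{-\Lambda T_2}/\rho_{\rm hi}$ and $\delta^*=\min\{\delta,\delta_0\}$.

**Lemma 7.** *[Properties of the schedule.]* The schedule (20), (21) is $\delta$-slow. On $[0,T_2]$, either $\rho\le1/\rho_{\rm hi}$ throughout or $\rho\ge\rho_{\rm hi}$ throughout. There is a constant $M_0\ge1$, independent of $R$, such that

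$$Re^{-ct}\le\rho(t)\le M_0Re^{-ct}.\tag{35}$$

*Proof.* On $[0,T_2]$ we have $\lambda=\Lambda-\mu(t-T_0)_+\in[0,\Lambda]$. So $\rho$ does not decrease, and it grows by a factor of at most $e^{\Lambda T_2}$. With (21), this gives the stated alternative. It also gives $|\lambda|\min\{\rho,1/\rho\}\le\Lambda/\rho_{\rm hi}\le\delta$ and $|\dot\lambda|\le\mu$.

For $t\ge T_2$ we have $-c\le\lambda\le0$ and

$$|\lambda|\min\{\rho,1/\rho\}\le\mu(1+|\ln\rho|)e^{-|\ln\rho|}\le\mu.$$

Each entry of the maximum in (20) is then Lipschitz in time with constant at most $\mu(1+c)\le\delta$. This proves (25).

The lower bound in (35) follows from $\lambda\ge-c$ and $\rho(0)\ge R$.

For $t\ge T_2+c/\mu$ we have $\lambda\le-\mu$, and $\lambda=-c$ unless $|\ln\rho|\le c/\mu$. That band is crossed in a time of at most $2c/\mu^2$. So $\lambda=-c$ outside a set of times of measure at most $T_3=T_2+c/\mu+2c/\mu^2$. Since $\rho(0)\le R\rho_{\rm hi}/\rho_{\rm lo}$, we may take $M_0=(\rho_{\rm hi}/\rho_{\rm lo})e^{(\Lambda+c)T_3}$. ∎

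*Proof of Theorem 2.* By (35), $|d|\le\delta^*\rho$. Lemmas 6 and 7 give $\mathcal E\le C_0+1$ on $[0,T_0]$ and $\mathcal E(T_0)\le\eta$. Applying Lemma 5 on successive intervals of length $T_1$ gives $\mathcal E\le1$ for all $t\ge T_0$. Hence $\Omega(u(t))\le(P+C_0+1)\rho(t)$.

For any $d$, (19) gives $|A(U)|\le(P+1)\rho$. By (35), the estimates (22) hold with $M=(P+C_0+1)M_0$. ∎

*Proof of Theorem 3.* Put $\bar d=\sup|d|$, $R_j=\Omega(u(jT))$ and $R^*=e^{(c+1)T}\bar d/\delta^*$.

If $R_j>R^*$, then Theorem 2 applies on the $j$th period, since later values of $d$ do not affect the solution there. It gives $\Omega(u(t))\le MR_je^{-(c+1)(t-jT)}$. In particular $R_{j+1}\le e^{-cT}R_j$.

If $R_j\le R^*$, then $|A(U)|\le MR^*$ on that period. By (8),

$$\|u(t)\|_\infty\le e^{BT}(\bar\theta MR^*+T\bar d)=:C_1\bar d,$$

so $\Omega(u(t))\le\Gamma(\bar d)$ there.

By induction, $R_j\le\max\{e^{-cjT}R_0,\Gamma(\bar d)\}$. The two estimates within a period now give (23). ∎

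## VIII. Examples and Obstructions

*Superlinear flux.* Suppose that Assumption 1(i), (ii) hold and $A'(u)\to\infty$ as $u\to+\infty$. Then the results cover every globally Lipschitz recirculation $f$. For the nonconvex flux $A(u)=u+\varepsilon u^3$, with any $\varepsilon>0$, they also cover the Chebyshev gain $\beta=5\cos((\gamma_0+\nu)\arccos x)$ of [1], for which $f_\nu=O(\nu)$.

*Bounded speed.* The flux $A(u)=2u+\sqrt{1+u^2}-1$ has speeds between $1$ and $3$. With it the results cover, for every $B$, the gain $\beta=B\cos((3+\tanh\nu)\arccos x)$. They also cover every continuous $\beta(x)$ that is nonzero a.e.

Such plants need not be dissipative at any amplitude. If $\beta\equiv B>3$ and $U=d=0$, the mass of a nonnegative solution never decreases. The steady flux profiles $A(\nu)-B\nu x$ change sign for every $\nu>0$, so the nonlinearity of the flux does not disappear at large amplitude either.

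Two of the hypotheses cannot be removed, whatever the controller.

**Proposition 1.** *[Obstructions.]* Let $d=0$, and let $U$ be any locally bounded input.

(a) If $A(u)=u$, $\beta=\nu$ and $u_0\equiv2$, the outlet value is $y(t)=2/(1-2t)$ and blows up.

(b) If $A(u)=\operatorname{arsinh}u$, $\beta\equiv1$ and $u_0\equiv49$, the outlet value is $y(t)=49e^t$.

So neither the bound on $\beta$ nor the positive lower bound on the speed can be dropped.

*Proof.* Let $u$ solve the equation with input $U$ and the prescribed source $f(y(t))$. The spatially constant function $y(t)$ solves the same equation. Suppose that $|A(z)-A(y(t))|\le S(t)|z-y(t)|$ for all $z$. Integrating (6), and its counterpart with the two solutions exchanged, over the region $x<1-\int_0^tS$ shows that $u=y$ there.

In (a) take $S=1$. In (b) take $S=3y^{-1/2}$. Indeed, the chord slope is at most $2/y$ for $z\ge y/2$. For $z<y/2$ it is at most $\|A'\|_{L^2(\mathbb R)}|z-y|^{-1/2}\le\sqrt{2\pi/y}$. Then $\int_0^\infty S=6/7<1$.

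In both cases $u(0,t)=y(t)$, so $u$ solves (1). It is the only solution, because the uniqueness argument of Lemma 1 uses only local Lipschitz constants. ∎

## IX. Conclusion

Scheduling linear backstepping gains on an amplitude and a growth rate globally stabilizes a conservation law with recirculation, under Assumptions 1 and 2. The state may be large and discontinuous, and only the schedule has to be slow. A single neural operator, with no accuracy requirement on derivatives, provides all the gains.

The result has limitations. The design amplifies the state on purpose, so the overshoot $M$ can be very large. Lemma 5 does not give numerical values for its constants, and we report no simulations. We do not know whether Assumption 1(iii) or the nondegeneracy condition in (L) can be removed when the flux is nonlinear. Assumption 1(iii) excludes the Chebyshev gain of [1] when the speed is bounded.
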